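# What Does a Lipschitz Value Function Buy? Minimax Error Bounds for Model-based RL with One Model or Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Zheng, Wang, Xu and Huang (2023) bound the error of model-based value iteration in deterministic environments through the local Lipschitz constant of the value class. We show that their bound fails as stated, and we determine the optimal one. Our theorem allows stochastic transitions, unbounded state spaces of any dimension, and misspecified model classes with any polynomial metric entropy. For their own algorithm, it improves the statistical rate that their analysis supports from $N^{-1/(2+2\alpha)}$ to $\sqrt{\log N/N}$. A median of three models removes the logarithm. For stochastic environments we construct a multiscale minimum-distance estimator whose error scales with the noise level and which needs no knowledge of the data coverage. A lower bound for all algorithms matches these results with no logarithmic gap. The match is joint in the sample size, coverage, misspecification, Lipschitz constant, noise and horizon, apart from the horizon dependence under large noise.

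## 1 Introduction

Model-based reinforcement learning (MBRL) trains a value function on transitions produced by a learned model. A small prediction error is harmless only if the value function does not amplify it. Zheng et al. (2023) used this observation to argue that a single model with a Lipschitz-regularized critic can replace an ensemble. Their main theorem is a finite-sample bound for model-based value iteration with locally Lipschitz value functions.

That theorem covers deterministic environments, bounded states and entropy exponents $\alpha<1$. Its authors note that they have no finite-sample guarantee for stochastic transitions, and they give no lower bound. Its dependence on the model error is also incorrect (Section 3.1).

We give the optimal form of the theorem and remove these restrictions. Our contributions are the following. **(1)** We prove an error bound for model-based value iteration with arbitrary stochastic transitions and every $\alpha>0$. It also gives a faster rate for the original algorithm. **(2)** We give two mechanisms that attain the bound: a multiscale test-based model fit and a pointwise median of three fits. **(3)** We prove a matching lower bound. It covers the original deterministic setting at every Lipschitz radius, and the general setting for globally Lipschitz value functions.

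## 2 Preliminaries and Background

**Reinforcement learning.** The state space $\mathcal S$ is a closed subset of a Euclidean space. The set of admissible pairs $z=(s,a)$ is $\mathcal Z$, and action sets may depend on the state. The next state has unknown law $P(z)$. The reward $r(z)\in[0,R_{\max}]$ is known. For $\gamma\in(0,1)$, put $H=1/(1-\gamma)$ and $V_{\max}=HR_{\max}$.

Write $V_Q(s)=\max_aQ(s,a)$ and $\mathcal TQ(z)=r(z)+\gamma P(z)V_Q$, where $\mu f=\int f\,d\mu$. The fixed point of $\mathcal T$ is $Q^*$. A model $\hat P$ defines $\hat{\mathcal T}$ in the same way. Given an initial law $\nu_0$ on $\mathcal Z$, we measure
$$\mathrm{err}(Q)=\nu_0|Q^*-Q|.$$
A batch consists of $N$ independent transitions $z_i\sim\rho$, $s_i'\sim P(z_i)$.

**Concentrability.** Let $c(k)$ be the supremum over policies of $\|d\nu_k/d\rho\|_{L_2(\rho)}$, where $\nu_k$ is the state-action law after $k$ steps from $\nu_0$. Fix a finite
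$$C\ge(1-\gamma)\sum_{k\ge0}\gamma^kc(k),\qquad\text{and put}\qquad n=N/C^2 .$$
This is the $L_2$ coverage condition of Zheng et al., including step $0$ and normalized so that $C\ge1$.

**Truncated Wasserstein distance.** For a Lipschitz constant $L$ and a radius $r_0$, define
$$\tau=\min\{r_0,V_{\max}/L\},\qquad \Lambda=V_{\max}/\tau=\max\{L,V_{\max}/r_0\}.$$
Let $W$ be the 1-Wasserstein distance for the metric $d_\tau(x,y)=\min\{\|x-y\|,\tau\}$. It is at most $\tau$, and at most the usual 1-Wasserstein distance.

Throughout, $\lesssim$ hides constants that depend only on the entropy exponent $\alpha$. We assume that the stated minimizers and greedy actions exist, and that all selections and suprema are measurable.

## 3 The Exact Role of the Local Lipschitz Condition

### 3.1 Key Insight: Model Errors Must Be Counted Scale by Scale

**The earlier bound fails.** Zheng et al. fit a model from a class $\mathcal M$ by
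$$\hat P\in\arg\min_{M\in\mathcal M}\frac1N\sum_{i=1}^N\int\|\hat s-s_i'\|\,M(d\hat s\mid z_i).\tag{1}$$
Let $\epsilon_1$ bound the smallest population value of this loss. Taking $r_0=2\epsilon_1$, their theorem asserts a limiting error of order $L^2\epsilon_1^2$ when the value regressions are exact.

Consider $\mathcal S=[0,1]$ with one action, $r(s)=s$ and $\rho=\nu_0=\delta_0$. Let the true next state always be $0$, and let the only model always predict $\epsilon_1$. On the 1-Lipschitz class $\{s\mapsto s+c\}$, value iteration is the exact recursion $c\leftarrow\gamma(c+\epsilon_1)$. Since $Q^*(0)=0$, the error tends to $\gamma H\epsilon_1$. This contradicts the assertion for small $\epsilon_1$.

Restoring a square root does not repair the theorem. Its proof treats a probability over training sets as the probability that an individual prediction is accurate. In fact, at radius $r_0=2\epsilon_1$ every algorithm has worst-case error of order $V_{\max}$ (Section 5). We therefore keep the radius as a free parameter.

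**What replaces it.** The one-step value-aware error is at most $\gamma\Lambda W(\hat P(z),P(z))$. Bounding only the mean, or the mean square, of this distance gives suboptimal rates. We instead control how often it exceeds each threshold. Errors below a threshold $t$ cost at most $t$ under any policy, so the coverage factor $C$ is paid only on the errors above $t$.

### 3.2 Error Bound for Model-based Value Iteration

The algorithm starts from $\hat Q_0\in\mathcal F$. At iteration $k$ it uses a model $\hat P_k$ and fits $\hat Q_k\in\mathcal F$, with regression error
$$\delta_k=\|\hat Q_k-\hat{\mathcal T}_k\hat Q_{k-1}\|_{L_2(\rho)}.$$
The model may be refitted at each iteration or fitted once and reused.

The first assumption only names the noise level.

**Assumption 3.1 (Noise level).** For some $\sigma\in[0,\tau]$, all $z$, all real $\lambda$ and all $f$ that are 1-Lipschitz for $d_\tau$,
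$$P(z)\,e^{\lambda(f-P(z)f)}\le e^{\lambda^2\sigma^2/2}.$$

By Hoeffding's lemma, *every* environment satisfies this with $\sigma=\tau/2$. Gaussian transitions with covariance at most $\sigma^2I$ satisfy it in any dimension. The case $\sigma=0$ is the deterministic one.

**Assumption 3.2 (Approximate realizability).** $\inf_{M\in\mathcal M}\int W(M(z),P(z))^2\,d\rho(z)\le\epsilon^2$.

For deterministic environments one may take $\epsilon^2=\tau\epsilon_1$, because $W^2\le\tau W$.

**Assumption 3.3 (Locally Lipschitz values).** Functions in $\mathcal F$ take values in $[0,V_{\max}]$. There is a set $\mathcal X$ containing the support of the state marginal of $\rho$ such that
$$|V_Q(x)-V_Q(y)|\le L\|x-y\|\quad\text{for }Q\in\mathcal F,\ x\in\mathcal X,\ \|x-y\|<r_0 .$$

**Assumption 3.4 (Model complexity).** There are $\alpha>0$ and $R\ge\tau$ with the following property. For every sequence $z_1,\dots,z_m$ and every $u\in(0,\tau]$, the class $\mathcal M$ has a $u$-cover of size at most $e^{h(u)}$, where $h(u)=(R/u)^{2\alpha}$, in the pseudometric
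$$\Big(\frac1m\sum_iW(M(z_i),M'(z_i))^2\Big)^{1/2}.$$

Two statistical rates appear:
$$\psi(n)=\Big(\int_0^\tau2u\min\{1,h(u)/n\}\,du\Big)^{1/2},\qquad 
\omega=\Big(\frac{\sigma^2R^{2\alpha}\log(eC^2)}{n}\Big)^{\frac1{2+2\alpha}}.$$
For $n\le h(\tau)$ we have $\psi(n)=\tau$. For larger $n$,
$$\psi(n)\asymp\begin{cases}R^\alpha\tau^{1-\alpha}n^{-1/2},&\alpha<1,\\ R\sqrt{\log(en\tau^2/R^2)/n},&\alpha=1,\\ R\,n^{-1/(2\alpha)},&\alpha>1.\end{cases}$$

**Theorem 3.5.** *Let Assumptions 3.1–3.4 hold. Let each $\hat P_k$ be the median of three models fitted on independent batches, as in Section 4. Then*
$$\mathbb E\,\mathrm{err}(\hat Q_K)\le HC\,\mathbb E\max_{1\le k\le K}\delta_k+\kappa(\alpha)\,\gamma H\Lambda\big(C\epsilon+\psi(n)+\omega\big)+\gamma^KV_{\max}.$$
*With a single model, the same bound holds with $\psi(n/\log(eN))$ in place of $\psi(n)$.*

**Corollary 3.6 (The original algorithm).** *Suppose that $\sigma=0$, that Assumptions 3.3 and 3.4 hold with $\alpha<1$, and that each model is fitted by (1). Then the middle term of Theorem 3.5 may be replaced by*
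$$\kappa(\alpha)\,\gamma HC\left(\sqrt{V_{\max}\Lambda\epsilon_1}+(\Lambda R)^\alpha V_{\max}^{1-\alpha}\sqrt{\frac{\log(eN)}N}\right).$$
*For the median of three such models, the logarithm disappears.*

The regression error can be removed if the planner can integrate against $\rho$, as in the idealized value update of Zheng et al. Define
$$\|f\|_C=\inf_{t\ge0}\big\{t+C\|(|f|-t)_+\|_{L_2(\rho)}\big\}.$$

**Corollary 3.7 (No regression term).** *Let Assumptions 3.1–3.4 hold with $\mathcal X=\mathcal S$, and let $Q^*\in\mathcal F$. Fit one median of three, and let $\hat Q$ minimize $\|Q-\hat{\mathcal T}Q\|_C$ over $\mathcal F$. Then*
$$\mathbb E\,\mathrm{err}(\hat Q)\lesssim\min\big\{V_{\max},\ H\Lambda\big(C\epsilon+\psi(n)+\omega\big)\big\}.$$

**Remarks.**

**(1)** Zheng et al. bound the population loss of (1) by $\epsilon_1+O(N^{-1/(1+\alpha)})$. Propagated correctly, this gives a statistical value error of order $N^{-1/(2+2\alpha)}$. Corollary 3.6 improves the exponent to $1/2$ for every $\alpha<1$.

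**(2)** The noise term grows like $C^{1/(1+\alpha)}$, up to the factor involving $\log(eC^2)$. A mean-square model bound followed by a change of measure would give a factor $C$. The logarithm in $\omega$ is necessary.

**(3)** No bound involves the complexity of $\mathcal F$ except through $\delta_k$. In Corollary 3.7 one may take all functions allowed by Assumption 3.3, so the only condition on values is that $V_{Q^*}$ be locally Lipschitz.

**Tradeoff with the regression error.** A smaller $L$ shrinks $\mathcal F$ and may increase $\delta_k$. In the original setting, the two model terms on the other side of this tradeoff scale as $\Lambda^{1/2}$ and $\Lambda^\alpha$. Lowering $L$ below $V_{\max}/r_0$ brings no further worst-case gain unless the radius also grows.

## 4 Methods

Neither mechanism below uses $C$, $\epsilon$, $\nu_0$ or knowledge of $\rho$.

### 4.1 Fitting a Single Model

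If $\sigma=0$, minimize $\sum_iW(M(z_i),\delta_{s_i'})^2$ over $\mathcal M$.

If $\sigma>0$, the loss (1) is unsuitable because it favors point masses. We compare models with the data through a finite family of tests. Put $b=3+2\alpha$ and $\Gamma=\lceil2\cdot4^b\rceil$. Let $\mathcal J=\{1,\Gamma,\Gamma^2,\dots\}\cap[1,N]$. For real $j\in[1,N]$ let
$$\omega_j=\big(\sigma^2R^{2\alpha}\log(eN/j)/j\big)^{1/(2+2\alpha)},$$
so that $\omega_n=\omega$. For each $j\in\mathcal J$ and each $u\in\{\tau,\tau/2,\tau/4,\dots\}$ with $u\ge\omega_j$, build tests from $z_1,\dots,z_N$ as follows.

1. Each pair $M,M'\in\mathcal M$ defines the sets
$$U=\{i:W(M(z_i),M'(z_i))>u\},\qquad U'=\{i:W(M(z_i),M'(z_i))>u/2\}.$$
Take a smallest family of sets $B\subseteq\{1,\dots,N\}$ such that every pair with $|U'|\le\Gamma j$ has a $B$ with $|U\setminus B|+|B\setminus U'|\le j/4$. Discard the sets with $|B|<j/2$.
2. For each remaining $B$, take a smallest $(u/16)$-cover of $\mathcal M$ on $(z_i)_{i\in B}$.
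3. For each ordered pair of centers $E,E'$ and each $i\in B$, use Kantorovich duality to choose $f_i$, 1-Lipschitz for $d_\tau$, with $E(z_i)f_i-E'(z_i)f_i=W(E(z_i),E'(z_i))$.

The test $\phi=(B,(f_i)_{i\in B})$ acts on a kernel $M$ and on the data by
$$\phi(M)=\frac1{|B|}\sum_{i\in B}M(z_i)f_i,\qquad \hat\phi=\frac1{|B|}\sum_{i\in B}f_i(s_i').$$
Let $\Phi_j$ be the set of all tests at level $j$. Define
$$\beta_j=2\sigma\sqrt{\log(2|\Phi_j|)/j},\qquad \lambda_j(M)=\Big(\max_{\phi\in\Phi_j}|\hat\phi-\phi(M)|-\beta_j\Big)_+,$$
with $\beta_j=\lambda_j=0$ if $\Phi_j$ is empty. The fitted model minimizes
$$\mathcal L(M)=\sum_{j\in\mathcal J}j\,\lambda_j(M)^2$$
over $\mathcal M$.

### 4.2 The Median of Three Models

Fit three models on three independent batches. At each $z$, find the two predictions that are closest in $W$ and return either one. We call the resulting kernel their median.

## 5 Hard Instances

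**Theorem 5.1.** *Let $\gamma\ge1/2$, $C\ge6$ and $N\ge C^2$. Suppose that either*

*(i) $Lr_0\ge V_{\max}$, which includes globally Lipschitz classes, or*

*(ii) $\sigma=0$ and $\alpha<1$.*

*Let $\omega'$ be $\omega$ with $\sigma$ replaced by $\min\{\sigma,\tau/\sqrt H\}$. Consider any algorithm that sees $N$ transitions and knows everything except $P$. There is an instance satisfying the hypotheses of Corollary 3.7 on which its output obeys*
$$\mathbb E\,\mathrm{err}(\hat Q)\gtrsim\min\big\{V_{\max},\ H\Lambda\big(C\epsilon+\psi(n)+\omega'\big)\big\}.$$

**The minimax rate.** Using $3N$ transitions changes the rates only by constants. Under (i) or (ii), Corollary 3.7 and Theorem 5.1 therefore determine the minimax error for all $\sigma\le\tau/\sqrt H$, up to a constant depending only on $\alpha$. For larger noise they differ by a factor of order at most $H^{1/(2+2\alpha)}$, in the term $\omega$ alone.

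**The original setting.** The instances for case (ii) have bounded states and zero regression error. Those for the term $C\epsilon$ have $\epsilon_1\le\epsilon^2/\tau$. Thus both terms of Corollary 3.6 are unimprovable, apart from the single-model logarithm. Taking $r_0=2\epsilon_1$ gives the lower bound of order $V_{\max}$ mentioned in Section 3.1.

## 6 Related Work

**Lipschitz values and value-aware model error.** The link between Lipschitz values and Wasserstein model error appears in Asadi et al. (2018); see also Jiang (2024), Zhou et al. (2024) and Dann et al. (2026). Besides Zheng et al., the closest finite-sample result is that of Farahmand (2018). It allows stochastic transitions, refits the model to each value iterate, and has a statistical term proportional to $CN^{-1/(2+2\alpha)}$ for $\alpha<1$. Its approximation term is value-aware and can be smaller than ours. Our error propagation is the standard argument of Munos (2007). Xi and Xie (2026) prove sharp horizon lower bounds for offline RL with finite value classes, which is a different setting.

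**Statistical tools.** For deterministic dynamics and $\alpha<1$, the optimistic rates of Srebro et al. (2010) already point to the exponent $1/2$, with additional logarithms. Minimum-distance estimation from pairwise witnesses goes back to Yatracos (1985), and Sun et al. (2019) used it for transition models. Amortila et al. (2024) compare predictors on their disagreement regions, for finite regression classes. Ma et al. (2023) show that covariate shift reduces the effective sample size in kernel regression.

Our use of one-inclusion graphs for partially defined labels follows Long (2001) and Alon et al. (2021). The dyadic argument for three independent fits is adapted from Aden-Ali et al. (2024), and Høgsgaard et al. (2026) analyze medians of three interpolators. Here the fits are noisy, misspecified and distribution-valued.

## 7 Conclusion and Discussion

The optimal error of MBRL with Lipschitz values has three parts: misspecification, unobserved dynamics and noise. A single model attains their sum up to a logarithm in one term, and three models attain it up to a constant. We do not know whether that logarithm is necessary for the value error of a single model. The exact horizon dependence for $\sigma>\tau/\sqrt H$ remains open, as does sharpness outside cases (i) and (ii). The estimator for $\sigma>0$ uses $\sigma$, $R$, $\alpha$ and $\tau$, and we make no claim about its computational cost.

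# Supplementary Material

## A Additional Definitions and Notation

Write $\rho_N$ for the empirical law of $z_1,\dots,z_N$, and $g_M(z)=W(M(z),P(z))$.

Consider a family of pairs of sets $U\subseteq U'\subseteq[m]$. It *shatters* $I\subseteq[m]$ if, for each $J\subseteq I$, some pair has $J\subseteq U$ and $(I\setminus J)\cap U'=\emptyset$. Its *dimension* is the largest size of a shattered set. Given points $z_1,\dots,z_m$, the *$u$-pair* of a function $g$ is
$$\big(\{i:g(z_i)>u\},\ \{i:g(z_i)>u/2\}\big).$$

Recall that $b=3+2\alpha$. For $t>0$ define
$$\Psi(x)=x^2\min\{1,x/t\}^{b-2}.$$
This increasing function satisfies, for $x,y\ge0$ and $c\ge1$,
$$(x-t)_+^2\le\Psi(x)\le x^2,\qquad\Psi(cx)\le c^b\Psi(x),\qquad\Psi(x+y)\le2^b\big(\Psi(x)+\Psi(y)\big).\tag{2}$$

## B Proof of the Upper Bounds

We use the following published result.

**Theorem B.1 (Haussler et al., 1994).** *Let $I$ be finite, and let $\mathcal C\subseteq\{0,1\}^I$ have VC dimension at most $d$. Join two vectors of $\mathcal C$ when they differ in one coordinate. This graph has an orientation with all out-degrees at most $d$.*

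### B.1 Covering the Error Regions

**Lemma B.2.** *Let $u\in(0,\tau]$. On any finite sequence of points, the $u$-pairs of $\{g_M:M\in\mathcal M\}$ have dimension at most $d(u):=16h(u/16)$. The same holds for the functions $z\mapsto W(M(z),M'(z))$ with $M,M'\in\mathcal M$.*

*Proof.* Let $I$ be shattered. By Hoeffding's inequality, a Hamming ball of radius $|I|/4$ contains at most a fraction $e^{-|I|/8}$ of the subsets of $I$. Hence there are at least $e^{|I|/8}$ subsets at pairwise distance greater than $|I|/4$. The corresponding functions are more than $u/4$ apart in the empirical $L_2$ norm on $I$.

By Assumption 3.4 and the triangle inequality, either class has a $(u/8)$-cover in this norm of size at most $e^{2h(u/16)}$. Thus $|I|/8\le2h(u/16)$. ∎

**Lemma B.3.** *Let a family of pairs on $[m]$ have dimension at most $d$, where $d\ge1$. Let $1\le k\le m$ and $0<\eta<1$. There is a family $\mathcal B$ of sets with*
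$$\log|\mathcal B|\le\log(2m)+\frac{16d}\eta\log\frac{em}k$$
*such that each pair with $|U'|\le k$ has a $B\in\mathcal B$ with $|U\setminus B|+|B\setminus U'|\le\eta k$.*

*Proof.* A pair assigns the label $1$ on $U$, the label $0$ outside $U'$, and the label $*$ elsewhere. For each $I\subseteq[m]$, let $\mathcal C_I$ consist of the restrictions to $I$ that contain no $*$. Orient its graph by Theorem B.1.

Given a labeled sequence of indices and a query $i$, predict as follows. Discard the indices labeled $*$. If $i$ is among those remaining, repeat its label. Otherwise let $I$ consist of the remaining indices and $i$. If exactly one vector in $\mathcal C_I$ fits the labels, use it. If two fit, use the head of their edge. If none fits, predict $0$.

Fix a pair and a sequence of $\ell+1$ indices. Consider the leave-one-out predictions at indices not labeled $*$. Each mistake corresponds to a different edge leaving the true vector in one fixed graph, so there are at most $d$ mistakes. Now train on $\ell$ independent uniform indices, and let $B$ be the set of queries predicted $1$. By exchangeability,
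$$\mathbb E\big(|U\setminus B|+|B\setminus U'|\big)\le md/(\ell+1).$$

Take $\ell=\lfloor4md/(\eta k)\rfloor$. This expectation is then at most $\eta k/4$. If $|U'|\le k$, the expected number of nonzero training labels, counting $*$, is at most $4d/\eta$. By Markov's inequality, with probability at least $1/2$ the error is at most $\eta k$ and there are at most $16d/\eta$ nonzero labels.

There are at most $3^m$ pairs, and $3^m2^{-2m}<1$. Hence there is a list of $2m$ sequences such that every pair with $|U'|\le k$ succeeds on one of them. Let $\mathcal B$ contain the sets produced by these sequences from all label words with at most $16d/\eta$ nonzero entries. Giving each nonzero entry weight $k/m$ bounds the number of such words by
$$(m/k)^{16d/\eta}(1+2k/m)^\ell\le(em/k)^{16d/\eta}.\qquad∎$$

### B.2 Error at the Sampled Points

**Lemma B.4.** *Suppose $n\ge1$ and $\omega\le t\le\tau$. The single model of Section 4.1 satisfies*
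$$\mathbb E\,\rho_N\Psi(g_{\hat P})\lesssim\epsilon^2+t^2/C^2.$$
*If $\sigma=0$, the model (1) satisfies this with $\epsilon^2=\tau\epsilon_1$.*

*Proof.* Let $\sigma=0$. Comparing the empirical minimizer with any fixed model gives $\mathbb E\rho_Ng_{\hat P}^2\le\epsilon^2$. For (1), $\rho_Ng_{\hat P}^2$ is at most $\tau$ times the minimal empirical loss, whose expectation is at most $\epsilon_1$. Both claims follow from (2).

Now let $\sigma>0$, and condition on $z_1,\dots,z_N$.

*Step 1: the number of tests.* For real $j\in[1,N]$, put
$$D_j=h(\omega_j)\log(eN/j)=j\omega_j^2/\sigma^2.$$
Suppose $\omega_j\le\tau$, which is necessary for $\Phi_j$ to be nonempty. Then both factors of $D_j$ are at least $1$. Since $\sigma\le R$, we have $j\le D_j(R/\omega_j)^2\le D_j^{1+1/\alpha}$. Therefore
$$\log(2N)\le\log(eN/j)+\log j\lesssim D_j.\tag{3}$$

Apply Lemmas B.2 and B.3 with $k=\min\{\Gamma j,N\}$ and $\eta=1/(4\Gamma)$. By (3), for each $u\ge\omega_j$ the logarithm of the number of sets $B$ is $\lesssim D_j$. Each set yields at most $e^{2h(\omega_j/16)}$ tests. There are at most $1+\log_2(\tau/\omega_j)\lesssim h(\omega_j)$ values of $u$. Thus $\log(2|\Phi_j|)\lesssim D_j$, and so
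$$\beta_j\lesssim\omega_j.\tag{4}$$

*Step 2: a good model has small loss.* Let $\xi_j=\lambda_j(P)$. Each $\hat\phi-\phi(P)$ with $\phi\in\Phi_j$ is sub-Gaussian with variance proxy $2\sigma^2/j$. A union bound gives $\Pr(\xi_j>x)\le e^{-jx^2/(4\sigma^2)}$, so $\mathbb E\xi_j^2\le4\sigma^2/j$. Using (3) at $j=n$,
$$\sum_{j\in\mathcal J}j\,\mathbb E\xi_j^2\lesssim\sigma^2\log(2N)\lesssim\sigma^2D_n\le nt^2.$$

Fix $M^\circ\in\mathcal M$, chosen independently of the data. Let $\bar e_j$ be the average of the $j$ largest numbers $g_{M^\circ}(z_i)$. Since $|B|\ge j/2$, every $\phi\in\Phi_j$ has $|\phi(M^\circ)-\phi(P)|\le2\bar e_j$. Hence $\lambda_j(M^\circ)\le\xi_j+2\bar e_j$. The sequence $\bar e_j$ is nonincreasing, so Hardy's inequality gives
$$\sum_{j\in\mathcal J}j\bar e_j^2\le2\sum_{j=1}^N\bar e_j^2\le8N\rho_Ng_{M^\circ}^2 .$$
Averaging also over the sampled points,
$$\mathbb E\mathcal L(M^\circ)\lesssim nt^2+N\rho g_{M^\circ}^2.\tag{5}$$

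*Step 3: the tests detect disagreement.* Let $x_1\ge\dots\ge x_N$ be the ordered distances $W(\hat P(z_i),M^\circ(z_i))$, and set $x_j=0$ for $j>N$. Put $y_j=\lambda_j(\hat P)+\lambda_j(M^\circ)$. We claim that for $j\in\mathcal J$,
$$x_j\le\max\{4x_{\Gamma j},\ 2\omega_j,\ 16(2\beta_j+y_j)\}.\tag{6}$$

Suppose $x_j$ exceeds the first two quantities. Choose $u\in\{\tau,\tau/2,\dots\}$ with $x_j/2\le u<x_j$. Then $u\ge\omega_j$ and $u/2>x_{\Gamma j}$. The sets $U,U'$ of the pair $(\hat P,M^\circ)$ therefore satisfy $|U|\ge j$ and $|U'|<\Gamma j$.

Their approximating set $B$ has $|B\cap U'|\ge3j/4$ and $|B\setminus U'|\le j/4$. It was not discarded, and the average distance between the two models on $B$ is at least $3u/8$.

Choose centers $E,E'$ within $u/16$ of $\hat P,M^\circ$ on $B$. Their average distance on $B$ is at least $u/4$. Their test satisfies
$$\phi(\hat P)-\phi(M^\circ)\ge\phi(E)-\phi(E')-u/8\ge u/8.$$
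The left side is at most $2\beta_j+y_j$. Since $x_j\le2u$, this proves (6).

*Step 4: summing over scales.* By (2), (4) and (6), there is a constant $\kappa=\kappa(\alpha)$ with
$$\Psi(x_j)\le4^b\Psi(x_{\Gamma j})+\kappa\big(\Psi(\omega_j)+y_j^2\big).$$
Multiply by $j$ and sum over $\mathcal J$. Since $4^b/\Gamma\le1/2$, the first term on the right can be absorbed on the left. Also $\sum_jjy_j^2\le4\mathcal L(M^\circ)$, by minimality of $\hat P$. Thus
$$\sum_{i=1}^N\Psi(x_i)\le\Gamma\sum_{j\in\mathcal J}j\Psi(x_j)\lesssim\sum_{j\in\mathcal J}j\Psi(\omega_j)+\mathcal L(M^\circ).\tag{7}$$

Recall that $\omega_n\le t$, and note that $\log(eN/j)\le\log(eN/n)\log(en/j)$ for $j<n$. Hence
$$j\Psi(\omega_j)\le nt^2\cdot\begin{cases}(j/n)^{\alpha/(1+\alpha)}\log(en/j),&j<n,\\ (n/j)^{1/(2+2\alpha)},&j\ge n.\end{cases}$$
The sum over the geometric sequence $\mathcal J$ is $\lesssim nt^2$. Combining (5), (7), the triangle inequality and (2) gives
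$$\mathbb E\rho_N\Psi(g_{\hat P})\lesssim nt^2/N+\rho g_{M^\circ}^2.$$
Take the infimum over $M^\circ$. ∎

### B.3 Error at New Points

**Lemma B.5.** *Let $\hat g=g_{\hat P}$, where $\hat P\in\mathcal M$ depends arbitrarily on one batch. Fix a set $A\subseteq\mathcal Z$, a threshold $u\in(0,\tau]$ and $\eta\in(0,1/3]$. With $d=d(u)$ and a constant $\kappa_\eta$ depending only on $\eta$,*
$$\mathbb E\rho(A\cap\{\hat g>u\})\le4\,\mathbb E\rho_N(A\cap\{\hat g>u/2\})+3\eta\,\mathbb E\rho(A\cap\{\hat g>u/2\})+\kappa_\eta\frac dN\log\Big(e+\frac{N\rho(A)}d\Big).$$

*Proof.* Draw a second, independent sample of size $N$, and pair it with the first. Condition on the unordered pairs. The index sets $I,I'$ of the two samples are then determined by independent fair choices.

Let $m$ of the $2N$ points lie in $A$. For $M\in\mathcal M$, let $(U,U')$ be the $u$-pair of $g_M$ on these points, and put
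$$F_M=|U\cap I'|-3|U'\cap I|-3\eta|U'|.$$
If $|U'|\le d$, then $F_M\le d$. Otherwise take $B$ from Lemma B.3 with $k=|U'|$. Then
$$F_M\le X_B:=|B\cap I'|-3|B\cap I|.$$

Let $\mathcal B$ consist of the empty set and the families from Lemma B.3 for all integers $k\in(d,m]$. It does not depend on the fair choices. Since $\log(em)\le d\log(em/d)$ for $1\le d\le m$, we have $\log|\mathcal B|\le\kappa'_\eta d\log(e+m/d)$.

Each pair of points contributes to $X_B$ either $0$, or $-2$, or a fair choice between $1$ and $-3$. As $(e^{1/2}+e^{-3/2})/2<1$, we get $\mathbb Ee^{X_B/2}\le1$. Consequently
$$\mathbb E\sup_MF_M\le d+2\log|\mathcal B|.$$
Average over the points, using concavity of the logarithm and $\mathbb Em=2N\rho(A)$. Finally take $M=\hat P$, which is independent of the second sample, and divide by $N$. ∎

**Theorem B.6 (Model error).** *For the median of three, let $t=\omega+\psi(n)$. For a single model, let $t=\omega+\psi(n/\log(eN))$. In either case, the error $g(z)=W(\hat P(z),P(z))$ satisfies*
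$$\mathbb E\,\rho(g-t)_+^2\lesssim\epsilon^2+t^2/C^2.$$
*If $\sigma=0$ and the fits use (1), this holds with $\epsilon^2=\tau\epsilon_1$.*

*Proof.* Let $n'=n$ for the median and $n'=n/\log(eN)$ for a single model. If $t\ge\tau$, there is nothing to prove. Otherwise $n'>h(\tau)\ge1$. Moreover $\psi(n')\ge\min\{\tau,R\,n'^{-1/(2\alpha)}\}$, so $h(t)\le n'$. Therefore
$$\frac1{n'}\int_0^\tau h\,d\Psi=\frac b3\frac{t^2h(t)}{n'}+\int_t^\tau2u\frac{h(u)}{n'}\,du\lesssim t^2.\tag{8}$$

Fix $\eta=2^{-b}/24$. Let $\hat g$ be the error of one fitted model.

*Single model.* Apply Lemma B.5 with $A=\mathcal Z$, and integrate against $d\Psi(u)$ on $(0,\tau]$. By (2),
$$\mathbb E\rho\Psi(\hat g)\le4\cdot2^b\,\mathbb E\rho_N\Psi(\hat g)+\tfrac18\mathbb E\rho\Psi(\hat g)+\kappa\frac{\log(eN)}N\int_0^\tau h\,d\Psi.$$
Lemma B.4, (8) and (2) finish this case.

*Median of three.* Put $p_u(z)=\Pr(\hat g(z)>u)$ and $G(u)=\rho p_u^2$. For $i\ge0$, let
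$$A_i=\{2^{-i-1}<p_u\le2^{-i}\}.$$
These sets are deterministic. They satisfy $\rho(A_i)\le4^{i+1}G(u)$, and $2^{-i}\le2p_{u/2}$ on $A_i$. Apply Lemma B.5 to $A_i$, multiply by $2^{-i}$, and sum:
$$G(u)\le4\,\mathbb E\rho_N(\hat g>u/2)+6\eta G(u/2)+\kappa\frac{d(u)}N\log\Big(e+\frac{NG(u)}{d(u)}\Big).$$
Since $\kappa\log(e+x)\le x/2+\kappa'$, it follows that
$$G(u)\le8\,\mathbb E\rho_N(\hat g>u/2)+12\eta G(u/2)+2\kappa'd(u)/N.\tag{9}$$

For independent copies $\hat g_1,\hat g_2$ we have $\int_0^\tau G\,d\Psi=\mathbb E\rho\Psi(\min\{\hat g_1,\hat g_2\})$. Hence (2) gives $\int_0^\tau G(u/2)\,d\Psi(u)\le2^b\int_0^\tau G\,d\Psi$. Integrate (9) and use $12\eta2^b=1/2$, Lemma B.4 and (8). The result is
$$\int_0^\tau G\,d\Psi\lesssim\epsilon^2+t^2/C^2.$$

Suppose two of the three predictions at $z$ have error at most $u$. The closest pair is then at distance at most $2u$ and contains one of those two. So the median has error at most $3u$. This shows that $\Pr(g(z)>3u)\le3p_u(z)^2$, and therefore
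$$\mathbb E\rho\Psi(g)\le3^{b+1}\int_0^\tau G\,d\Psi.$$
Apply (2). ∎

### B.4 From Model Error to Value Error

**Lemma B.7 (Value-aware model error).** *If $P(\mathcal X\mid z)=1$, then every $Q\in\mathcal F$ satisfies*
$$|\mathcal TQ(z)-\hat{\mathcal T}Q(z)|\le\gamma\Lambda W(P(z),\hat P(z)).$$

*Proof.* For $x\in\mathcal X$ and any $y$, we have $|V_Q(x)-V_Q(y)|\le\Lambda d_\tau(x,y)$. If $\|x-y\|<\tau$, this is the Lipschitz condition. Otherwise it follows from $V_{\max}=\Lambda\tau$. Integrate against an optimal coupling. ∎

*Proof of Theorem 3.5.* Let $\Delta_k=\hat Q_k-\mathcal T\hat Q_{k-1}$. At each state, $|V_{Q^*}-V_{\hat Q_{k-1}}|$ is at most the value of $|Q^*-\hat Q_{k-1}|$ at one of the two greedy actions. Let $\pi_k$ choose that action. Then
$$|Q^*-\hat Q_k|\le|\Delta_k|+\gamma P^{\pi_k}|Q^*-\hat Q_{k-1}|.$$
Unrolling gives laws $\nu_k$, reachable in $k$ steps, with
$$\mathrm{err}(\hat Q_K)\le\sum_{k=0}^{K-1}\gamma^k\nu_k|\Delta_{K-k}|+\gamma^KV_{\max}.\tag{10}$$

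Since $c(k+1)<\infty$, we have $P(\mathcal X\mid z)=1$ for $\nu_k$-almost every $z$. Let $g_k$ be the error of $\hat P_k$, and take $t$ from Theorem B.6. Lemma B.7 and the Cauchy–Schwarz inequality give
$$\nu_k|\Delta_{K-k}|\le c(k)\delta_{K-k}+\gamma\Lambda\big(t+c(k)\|(g_{K-k}-t)_+\|_{L_2(\rho)}\big).$$
This holds for every realization of the data, so no independence between iterations is needed. By Theorem B.6, the last norm has expectation $\lesssim\epsilon+t/C$. Substitute into (10) and use $\sum_k\gamma^kc(k)\le HC$. ∎

*Proof of Corollary 3.6.* Repeat this argument with $\omega=0$ and $\epsilon^2=\tau\epsilon_1$. Then use $\Lambda\tau=V_{\max}$ and $\psi(n')^2\le R^{2\alpha}\tau^{2-2\alpha}/((1-\alpha)n')$. ∎

*Proof of Corollary 3.7.* The functional $\|\cdot\|_C$ is monotone in $|f|$ and subadditive. By minimality of $\hat Q$ and Lemma B.7,
$$\|\hat Q-\mathcal T\hat Q\|_C\le\|Q^*-\hat{\mathcal T}Q^*\|_C+\gamma\Lambda\|g\|_C\le2\gamma\Lambda\|g\|_C.$$
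For reachable laws $\nu_k$, Cauchy–Schwarz gives $\sum_k\gamma^k\nu_k|f|\le H\|f\|_C$. Apply (10) to the constant sequence $\hat Q$ and let $K\to\infty$. This yields $\mathrm{err}(\hat Q)\le2\gamma H\Lambda\|g\|_C$. By Theorem B.6, $\mathbb E\|g\|_C\lesssim C\epsilon+t$. The bound $V_{\max}$ is immediate. ∎

## C Proof of the Lower Bound

It suffices to obtain the three terms on separate families of instances. In each family, $\mathcal F$ is the class of all functions allowed by Assumption 3.3 with $\mathcal X=\mathcal S$, and only $P$ is unknown. States at distance at least $\tau$ impose no Lipschitz constraint on functions with values in $[0,V_{\max}]$. Note also that $H\Lambda\cdot\tau/H=V_{\max}$.

### C.1 Deterministic Instances

**Construction.** Choose amplitudes $a_1,\dots,a_m\in(0,\tau]$ and a mass $0<q\le1/(2N)$ with $mq\le1/2$. Amplitudes below $\tau$ are used only in case (i), where $\Lambda=L$. Put $\ell_i=\lceil Ha_i/\tau\rceil$.

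There is one action, and an absorbing state $o$. Component $i$ has a state $x_i$ and two tracks $y^\pm_{i,1},\dots,y^\pm_{i,\ell_i}$. Each track is traversed in order and leads back to $x_i$. From $x_i$ the process enters the track with unknown sign $\theta_i$. The reward is $\Lambda a_i/\ell_i\le R_{\max}$ on the positive track and $0$ elsewhere.

Place the states at $2\tau$ times distinct orthonormal vectors, with one exception. If $a_i<\tau$, place $y^+_{i,1}$ at distance $a_i$ from $y^-_{i,1}$, in a new orthogonal direction. The values of these two states differ by at most $\Lambda a_i$, so $Q^*\in\mathcal F$. Changing $\theta_i$ moves the kernel by $a_i$ in $W$, at $x_i$ only. If all $a_i=\tau$, then $\mathcal F$ contains every function with values in $[0,V_{\max}]$, so the regression error can be made zero.

Define
$$S=\sum_ia_i^2,\qquad\zeta=\tfrac18\min\{C\sqrt{qS},\ \tau/H\},\qquad w_i=\zeta a_i/S.$$
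Then $\sum_iw_ia_i=\zeta$ and $\sum_iw_i^2\le C^2q/64$. In each application below we check that
$$\sum_iw_i\le1/8.\tag{11}$$

Let $\nu_0$ put mass $w_i$ on $x_i$, mass $w_i/2$ on each track state of component $i$, and the rest on $o$. This is possible because
$$\sum_iw_i(\ell_i+1)\le2\sum_iw_i+H\zeta/\tau\le3/8.$$
Let $\rho$ put mass $q$ on each $x_i$, mass $w_i/4$ on each track state, and the rest, which exceeds $1/4$, on $o$.

**Coverage.** At every time, $x_i$ has mass $w_i$, and so does each pair $\{y^+_{i,l},y^-_{i,l}\}$. Away from the states $x_i$, the density with respect to $\rho$ is at most $4$. Hence
$$c(k)^2\le4+\sum_iw_i^2/q\le C^2.$$

**Risk.** Start anywhere in component $i$. At every time, the reward under $\theta_i=+$ is at least the reward under $\theta_i=-$. From time $\ell_i+1$ on, the difference is $\Lambda a_i/\ell_i$ in at least one of any two consecutive steps. Since $\gamma^H\ge1/4$ and $\ell_i\le H+1$, the value gap is at least
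$$\frac{\Lambda a_i}{\ell_i}\cdot\frac{\gamma^{\ell_i+2}}{1-\gamma^2}\ge\frac{H\Lambda a_i}{64\,\ell_i}.$$

Draw the signs independently and uniformly. With probability $(1-q)^N\ge1/2$, the state $x_i$ is not sampled. The data then say nothing about $\theta_i$, and any estimate has expected error at least half the gap. Component $i$ has initial mass at least $w_i\ell_i$. The Bayes risk is therefore at least
$$H\Lambda\zeta/256.\tag{12}$$

**The term $C\epsilon$.** We may assume $0<\epsilon\le\tau$. Take $m=N$, $a_i=\tau$ and $q=\epsilon^2/(4N\tau^2)$. Let $\mathcal M$ contain only the kernel with all signs negative.

Its mean squared error in $W$ is at most $mq\tau^2\le\epsilon^2$. Its mean Euclidean error is at most $2\sqrt2\,mq\tau\le\epsilon^2/\tau$. Condition (11) holds because $\sum_iw_i=\zeta/\tau$. Since $C\sqrt{qS}=C\epsilon/2$, the bound (12) gives this term.

**The term $\psi(n)$.** Take $q=1/(2N)$ and $a_i=\min\{\tau,Ri^{-1/(2\alpha)}\}$. Let $\mathcal M$ contain all sign choices, so there is no misspecification. At most $h(u)$ amplitudes exceed $u$, and specifying their signs gives a $u$-cover. Thus Assumption 3.4 holds.

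In case (i), let $m=\lceil n\rceil$. Then
$$S=\int_0^\tau2u\min\{m,\lfloor h(u)\rfloor\}\,du\ge n\psi(n)^2/2.$$
In case (ii), let $m=\min\{\lceil n\rceil,\lfloor h(\tau)\rfloor\}$. All amplitudes then equal $\tau$, and
$$S\ge\tau^2\min\{n,h(\tau)\}/2\ge(1-\alpha)\,n\psi(n)^2/2.$$

In both cases $m\le2n\le N$. So $mq\le1/2$, and $\sum_iw_i\le C\sqrt{mq}/8\le1/8$, which is (11). Finally $C\sqrt{qS}=\sqrt{S/(2n)}\gtrsim\psi(n)$, and (12) gives this term.

### C.2 Gaussian Instances

Here case (i) holds. After reducing $\sigma$, we may assume $0<\sigma\le\tau/\sqrt H$. Define
$$T=\max\{1,(H\sigma/\tau)^2\},\qquad\lambda=1-\frac1T,\qquad v=\frac{\sigma^2}{1-\lambda^2},\qquad w=\frac{\tau T}{2H}.$$
Then $\lambda\le\gamma$, $\ \sigma^2T/2\le v\le\sigma^2T$ and $w\ge\sqrt v/2$. For a small constant $c_0=c_0(\alpha)\le1/2$, put
$$\mu=c_0\min\{\omega,\tau/H\},\qquad m=\Big\lfloor\frac{h(\mu)}{1+1/\alpha}\Big\rfloor,\qquad A=\lfloor C^2/18\rfloor\ge2.$$
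Since $R\ge\tau$, a small enough $c_0$ ensures $m\ge1$.

**Construction.** The state space consists of parallel lines in the plane, at distance at least $\tau$ from each other. Component $i\in[m]$ has a start line, a decision line, and lines $(i,1),\dots,(i,A)$. Only the decision line has more than one action.

The process moves from the start line to the decision line, and action $a\in[A]$ then moves it to line $(i,a)$. Both moves keep the position $x$. The process stays on line $(i,a)$, with
$$x'=\lambda x+\mu\mathbf 1\{a=\theta_i\}+\sigma Z,\qquad Z\sim\mathcal N(0,1).$$
The parameter $\theta_i\in\{0,1,\dots,A\}$ is unknown. The reward on these lines is
$$r(x)=(\Lambda/T)\min\{(x+w)_+,2w\}\in[0,R_{\max}],$$
and it is $0$ on the others. Along each line, the optimal value has Lipschitz constant at most $\sum_k(\gamma\lambda)^k\Lambda/T\le\Lambda=L$. Thus $Q^*\in\mathcal F$. Assumption 3.1 follows from Gaussian concentration.

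**Entropy.** Let $\mathcal M$ contain all these kernels. For $u\ge\mu$, the kernel with $\theta=0$ is a cover.

For $u<\mu$, call a line $(i,a)$ heavy if its empirical mass exceeds $u^2/(m\mu^2)$. Resetting $\theta_i$ to $0$ whenever $(i,\theta_i)$ is not heavy moves the kernel by at most $u$. There are at most $m\mu^2/u^2$ heavy lines. By the arithmetic–geometric mean inequality, the resulting cover has logarithmic size at most
$$m\log(1+\mu^2/u^2)\le m(1+1/\alpha)(\mu/u)^{2\alpha}\le h(u).$$

**Coverage.** Let $\nu_0$ choose a uniform start line and a position with law $\mathcal N(0,v)$. Let $\rho$ give mass $1/3$ to each of the three kinds of lines, uniformly over lines and actions. Its position density is $\bar f=(f_0+f_\mu)/2$, where $f_y$ is the density of $\mathcal N(y,v)$.

Starting from $f_0$, the position density after $k$ steps is $f_0$ without drift. With drift it is $f_{y_k}$, where
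$$y_k=\mu T(1-\lambda^k)\le w.$$
We have $\int f_0^2/\bar f\le2$. If $T=1$, then $y_k\in\{0,\mu\}$ and $\int f_{y_k}^2/\bar f\le2$. If $T>1$, then $w^2=\sigma^2T/4\le v/2$, so $\int f_{y_k}^2/\bar f\le2e^{y_k^2/v}\le4$.

Under any policy, conditionally on the component, the density on the drifting line is at most $f_{y_k}$. The densities on the other lines $(i,a)$ sum to at most $f_0$. On the start and decision lines the position density is $f_0$. Hence $c(k)^2\le3A(4+2)\le C^2$ for all $k$.

**Value gap.** Let $U_1\ge U_0$ be the value functions on a line with and without drift. On start line $i$, the optimal value is $\gamma^2U_1$ if $\theta_i\ne0$, and $\gamma^2U_0$ otherwise. For $X\sim\mathcal N(0,v)$ we have $\Pr(-w\le X\le0)\ge1/6$. Since $y_k\le w$ and $\lambda\le\gamma$,
$$\mathbb E[U_1(X)-U_0(X)]\ge\frac{\Lambda\mu}6\sum_{k\ge0}\gamma^k(1-\lambda^k)\ge\frac{\gamma H\Lambda\mu}{12}.\tag{13}$$

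**Risk.** Independently for each $i$, let $\theta_i=0$ with probability $1/2$, and otherwise let it be uniform on $[A]$. Each line $(i,a)$ receives $\bar N=N/(3mA)$ samples on average. We have
$$\frac{\bar N\mu^2}{\sigma^2}\lesssim\frac{n\mu^2}{\sigma^2h(\mu)}=\Big(\frac\mu\omega\Big)^{2+2\alpha}\log(eC^2),$$
and $\log A\gtrsim\log(eC^2)$. So a small enough $c_0$ gives $4\bar N\mu^2/\sigma^2\le\log A$.

Fix $i$ and condition on the sampled pairs, whose law does not depend on $\theta$. Let $N_a$ count the samples on line $(i,a)$. Let $Y_a$ be the likelihood ratio of $\theta_i=a$ against $\theta_i=0$. Under $\theta_i=0$, the $Y_a$ are independent, with mean $1$ and variance $e^{N_a\mu^2/\sigma^2}-1$.

This variance is at most $A$ when $N_a\le4\bar N$. Let $\chi$ be the fraction of actions with $N_a>4\bar N$, so that $\mathbb E\chi\le1/4$. The total variation distance between the laws of the observations under $\theta_i=0$ and under $\theta_i\neq0$ is
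$$\frac12\,\mathbb E_0\Big|\frac1A\sum_a(Y_a-1)\Big|\le\frac12(1+2\chi).$$
Its average over the sampled pairs is at most $3/4$.

At each point of start line $i$, any estimate therefore has Bayes error at least one eighth of the value gap there. By (13), the Bayes risk is at least
$$\gamma^3H\Lambda\mu/96\gtrsim\min\{V_{\max},H\Lambda\omega\}.$$
Together with Appendix C.1, this proves Theorem 5.1. ∎
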